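# Exact minibatch Pólya-Gamma sampling for Bayesian logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pólya-Gamma Gibbs sampler can be made cheaper by building the precision matrix of its Gaussian update from a minibatch. This has been treated as an approximation, whose bias must be weighed against its speedup. We show that the bias can be avoided. We construct a sampler that draws latent variables for a minibatch, makes one Gaussian update with no Metropolis correction, and leaves the posterior exactly invariant. For every data set and every Gaussian prior, its Dirichlet form is at least $1/59$ times that of the full-data sampler. Its mean minibatch size is bounded in terms of the dimension $p$ and the relaxation time of the full-data sampler. In well-conditioned problems the minibatch has size $O(p)$, however many observations there are.

**Keywords:** data augmentation; Dirichlet form; logistic regression; Markov chain Monte Carlo; minibatch; Pólya-Gamma distribution.

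## 1 Introduction

Logistic regression with responses $z\in\{0,1\}^N$, a design matrix $W$ with rows $w_i'$, and a $\mathrm{Normal}(b,B)$ prior on $\beta\in\mathbf R^p$ has posterior

$$
\mu(\beta)\propto e^{\eta'\beta-\beta'B^{-1}\beta/2}\prod_{i=1}^N\operatorname{sech}(\psi_i/2),\qquad \psi_i=w_i'\beta, \tag{1}
$$

where $\eta=W'\kappa+B^{-1}b$ and $\kappa=z-1/2$. The Gibbs sampler $\mathcal P$ of Polson, Scott and Windle [16] iterates

$$
\omega_i\mid\beta\sim \mathrm{PG}(1,\psi_i),\qquad \beta\mid\omega\sim\mathrm{Normal}(Q_\omega^{-1}\eta,Q_\omega^{-1}),\qquad Q_\omega=B^{-1}+\sum_i\omega_iw_iw_i'. \tag{2}
$$

A step costs $O(Np^2)$ when $N\ge p$. Johndrow, Mattingly, Mukherjee and Dunson [6] reduce this to $O(mp^2)$ by replacing the sum in (2) with $N/m$ times a sum over a random subset of size $m$. The invariant measure changes, and the algorithm is the leading example in their theory of how much bias to accept for a given speedup.

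We ask whether this example needs a trade-off at all. Can the subset and its weights be chosen so that a single Gaussian draw preserves $\mu$ exactly, and the chain mixes as well as (2)?

Several exact subsampling algorithms are known. The closest to ours is Firefly Monte Carlo [14], which replaces most likelihood factors by the Gaussian lower bound of Jaakkola and Jordan [5]. The remaining factors become the difference between the likelihood and the bound. This destroys conjugacy, and the effect on mixing is assessed in [14] by experiment. Zhang and De Sa [20] and Zhang, Cooper and De Sa [19] prove spectral gap comparisons for minibatch Gibbs and Metropolis algorithms. Their batch sizes depend on sums of bounds on the log-likelihood terms, and grow with $N$ in our setting.

Cornish et al. [4] and Prado, Nemeth and Sherlock [17] use control variates to obtain exact Metropolis algorithms whose batch sizes stay bounded, or even vanish, as $N\to\infty$. These cost estimates are asymptotic and rest on posterior concentration. On the negative side, Johndrow, Pillai and Smith [7] give lower bounds for chains that precompute a fixed number of summaries, with cost defined through the time needed to use almost all the data. Our setting differs: we store one leverage score per observation and count expected operations.

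Our main contribution is a kernel $\mathcal P_*$ with three properties, none of which requires an assumption on the data.

1. It is a two-block Gibbs sampler for $\mu$ with a Gaussian update for $\beta$.
2. The asymptotic variance of every $f\in L^2(\mu)$ is at most $117$ times its value under $\mathcal P$ (Theorem 3.1).
3. Its mean minibatch size is at most a polynomial in $p$ and the relaxation time of $\mathcal P$, when it is centered at the posterior mean or mode (Theorem 4.1).

In well-conditioned problems a step costs $O(p^3+p\log N)$. We know of no earlier exact minibatch sampler for (1) that is conjugate, or that has guarantees 2 and 3 for all data sets. We also show that the rescaled kernel of [6] can be asymptotically singular with respect to $\mathcal P$ whenever $m=o(N)$, so a different construction is needed.

## 2 Basic comparison bounds

This section compares (2) with any other sampler that has a Gaussian update. It turns out to be enough to control the mean of its precision matrix.

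### 2.1 Preliminaries

Let $\nu$ denote the law $\mathrm{PG}(1,0)$. By [16], $\mathrm{PG}(1,\psi)$ is the probability measure $\cosh(\psi/2)e^{-\omega\psi^2/2}\nu(d\omega)$, and its mean is

$$
a(\psi)=\frac{\tanh(\psi/2)}{2\psi}\le a(0)=\frac14 .
$$

Define

$$
H(\beta)=\mathbf E[Q_\omega\mid\beta]=B^{-1}+\sum_i a(\psi_i)w_iw_i'.
$$

We discard any rows with $w_i=0$. We write $U=-\log\mu$, which is smooth and convex. The letter $C$ denotes a universal constant that may change between lines.

An *augmentation* is a random element $\theta$ defined jointly with $\beta\sim\mu$. Drawing $\theta\mid\beta$ and then $\beta\mid\theta$ defines a kernel $\mathcal P_\theta$, which is self-adjoint and positive semidefinite on $L^2(\mu)$ [12]. Its Dirichlet form is

$$
\mathcal E_\theta(f)=\langle f,(I-\mathcal P_\theta)f\rangle=\mathbf E\operatorname{Var}(f(\beta)\mid\theta).
$$

We write $\mathcal E$ for the Dirichlet form of $\mathcal P$. Its relaxation time $T\ge1$ is the smallest constant such that $\operatorname{Var}_\mu f\le T\mathcal E(f)$ for all $f$. It is finite because $\mathcal P$ is reversible and uniformly ergodic [3].

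We place two conditions on $\theta$.

**Assumption 2.1 (Conjugacy).** The law of $\beta$ given $\theta$ is normal, with positive definite precision matrix $Q=Q(\theta)$.

**Assumption 2.2 (Mean precision).** There is a constant $M$ such that $\mathbf E[Q\mid\beta]\preceq M H(\beta)$ for all $\beta$.

### 2.2 Main results

The first lemma combines the Cramér–Rao inequality with the missing information identity of Louis [13]. The link between missing information and the convergence of data augmentation goes back to Liu [11].

**Lemma 2.1.** *Suppose Assumption 2.1 holds and $\mathbf E[Q\mid\beta]\preceq G(\beta)$, where $G$ is continuous and positive definite. For bounded $\varphi$, the function $F(\beta)=\mathbf E[\varphi(\theta)\mid\beta]$ has a locally Lipschitz version, and almost everywhere*

$$
\nabla F'G^{-1}\nabla F\le\operatorname{Var}(\varphi\mid\beta).
$$

*Proof.* Let $n_\theta$ be the density of $\beta$ given $\theta$. Fix $u\in\mathbf R^p$ and put $s=\partial_u\log n_\theta$. Then

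$$
s^2n_\theta=\partial_u^2n_\theta+(u'Qu)\,n_\theta .
$$

Integrate against a nonnegative smooth function of compact support, move both derivatives onto that function, and average over $\theta$. By Tonelli's theorem, almost everywhere

$$
\mathbf E[s^2\mid\beta]=\partial_u^2\mu/\mu+u'\mathbf E[Q\mid\beta]u .
$$

The right side is locally bounded. Fubini's theorem therefore shows that $F\mu$ has weak derivative $\partial_u(F\mu)=\mu\,\mathbf E[\varphi s\mid\beta]$. The case $\varphi=1$ gives $\mathbf E[s\mid\beta]=\partial_u\mu/\mu$. Hence

$$
\partial_uF=\operatorname{cov}(\varphi,s\mid\beta),\qquad \operatorname{Var}(s\mid\beta)=u'\big(\mathbf E[Q\mid\beta]-\nabla^2U\big)u\le u'Gu .
$$

By Cauchy–Schwarz, $(u'\nabla F)^2\le\operatorname{Var}(\varphi\mid\beta)\,u'Gu$. Outside one null set this holds for all rational $u$, and so for all $u$. The weak gradient is thus locally bounded, and taking $u=G^{-1}\nabla F$ finishes the proof. ∎

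For $\mathcal P$ itself there is a bound in the other direction.

**Lemma 2.2.** *For locally Lipschitz $F\in L^2(\mu)$,*

$$
\mathcal E(F)\le2\,\mathbf E_\mu[\nabla F'H(\beta)^{-1}\nabla F].
$$

*Proof.* The Gaussian Poincaré inequality, applied given $\omega$, yields $\mathcal E(F)\le\mathbf E[\nabla F'Q_\omega^{-1}\nabla F]$. It suffices to show that $\mathbf E[Q_\omega^{-1}\mid\beta]\preceq2H(\beta)^{-1}$.

Let $\omega\sim\mathrm{PG}(1,\psi)$ with $\psi\ge0$. Integrating its Laplace transform and using $\cosh(u/2)\ge e^{u/2}/2$,

$$
\mathbf E\,\omega^{-1}=\cosh(\psi/2)\int_\psi^\infty u\operatorname{sech}(u/2)\,du\le(1+e^{-\psi})(2\psi+4).
$$

It follows that

$$
a(\psi)\,\mathbf E\,\omega^{-1}\le\frac{(1-e^{-\psi})(\psi+2)}{\psi}\le2, \tag{3}
$$

where the last step is equivalent to $\tanh(\psi/2)\le\psi/2$, and the ratio is read as $2$ at $\psi=0$. Negative $\psi$ is covered by symmetry.

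Now stack $W$ above $I_p$ to form $X$. Put $\Psi=\operatorname{diag}(\omega_1,\dots,\omega_N,B^{-1})$ and $\bar\Psi=\mathbf E[\Psi\mid\beta]$. The matrices $L=H(\beta)^{-1}X'\bar\Psi\Psi^{-1/2}$ and $R=\Psi^{1/2}X$ satisfy $LR=I$. Since $R(R'R)^{-1}R'\preceq I$, we get the Gauss–Markov inequality

$$
Q_\omega^{-1}=(R'R)^{-1}\preceq LL'=H(\beta)^{-1}\Big(B^{-1}+\sum_i\frac{a(\psi_i)^2}{\omega_i}w_iw_i'\Big)H(\beta)^{-1}.
$$

Take expectations given $\beta$ and apply (3). ∎

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, $\mathcal E(f)\le(1+2M)\,\mathcal E_\theta(f)$ for every $f\in L^2(\mu)$.*

*Proof.* By density we may take $f$ bounded. Put $\varphi=\mathbf E[f\mid\theta]$ and $F=\mathbf E[\varphi\mid\beta]=\mathcal P_\theta f$, and define

$$
e_1=\|f-F\|^2,\qquad e_2=\mathbf E\operatorname{Var}(\varphi\mid\beta)=\langle f,F\rangle-\|F\|^2 .
$$

Then $e_1+e_2=\mathcal E_\theta(f)$. We have $\mathcal E(f-F)\le e_1$, and the two lemmas with $G=MH(\beta)$ give $\mathcal E(F)\le2Me_2$. Since $\mathcal E^{1/2}$ is a seminorm,

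$$
\mathcal E(f)\le\big(\sqrt{e_1}+\sqrt{2Me_2}\big)^2\le(1+2M)(e_1+e_2).\qquad∎
$$

### 2.3 Sharpness

Take $N=0$, so that $\mathcal E(f)=\operatorname{Var}_\mu f$. For $M>1$, let $\theta\mid\beta\sim\mathrm{Normal}(\beta,B/(M-1))$. Then $Q=MB^{-1}$, and every linear $f$ has $\mathcal E(f)=M\mathcal E_\theta(f)$. The constant in Theorem 2.3 is therefore optimal to within a factor of three.

## 3 Exact minibatching

We now build an augmentation that satisfies both assumptions and in which most observations have no latent variable.

### 3.1 A single observation

Fix a reference value $\xi$ for the linear predictor $\psi$. Put $a=a(\xi)$, $x=\sqrt a\,(\psi-\xi)$ and

$$
g(\psi)=e^{-a(\psi^2-\xi^2)/2}\,\frac{\cosh(\psi/2)}{\cosh(\xi/2)} .
$$

This is the ratio of the Jaakkola–Jordan bound to the likelihood, and it is the probability with which Firefly Monte Carlo skips the observation. Our starting point is that $g$ is a sum of two Gaussian functions:

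$$
g(\psi)=A\sum_{\pm}e^{-a(\psi\pm c)^2/2},\qquad c=\frac1{2a},\qquad A=\frac{e^{a\xi^2/2+1/(8a)}}{2\cosh(\xi/2)} .
$$

It can therefore be deconvolved explicitly. For $0<q\le1/2$, define

$$
h_q(y)=A\sum_\pm\exp\Big(-\frac{a(y\pm c)^2}{2(1-q)}\Big).
$$

The *thinned update with parameter $q$* draws $y\sim\mathrm{Normal}(\psi,q/a)$ and then does one of two things.

- With probability $h_q(y)$, it declares the observation *inactive* and discards $y$.
- Otherwise, it declares the observation *active*, keeps $y$, and draws $\omega\sim\mathrm{PG}(1,\psi)$.

**Lemma 3.1.** *We have $0\le h_q\le1$, and the following hold.*

*(i) The observation is active with probability $\pi=1-\sqrt{1-q}\,g(\psi)\le q+x^2/2$.*

*(ii) As a function of $\psi$, the product of $\operatorname{sech}(\psi/2)$ and the likelihood of the recorded outcome is proportional to*

$$
e^{-a\psi^2/2}\ \ \text{if inactive},\qquad e^{-\omega\psi^2/2-a(\psi-y)^2/(2q)}\ \ \text{if active}.
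$$

*(iii) If $y=\psi+\sqrt{q/a}\,Z$, then $1-h_q(y)\le2(q+x^2+qZ^2)$.*

*Proof.* We first check that

$$
e^{-x^2/2}\le g(\psi)\le1. \tag{4}
$$

The upper bound is Jensen's inequality, because $\cosh(\xi/2)/\cosh(\psi/2)=\mathbf E\,e^{-\omega(\psi^2-\xi^2)/2}$ for $\omega\sim\mathrm{PG}(1,\xi)$. The lower bound holds because $\log\cosh(\psi/2)$ is convex and has slope $a\xi$ at $\xi$. In particular $h_q\le g\le1$ and $A\le g(c)\le1$.

Gaussian convolution gives $\mathbf E\,h_q(y)=\sqrt{1-q}\,g(\psi)$. With (4), this proves (i) and the inactive case of (ii). An active outcome has law

$$
(1-h_q(y))\,\mathrm{Normal}(dy;\psi,q/a)\,\cosh(\psi/2)e^{-\omega\psi^2/2}\nu(d\omega).
$$

The first factor does not involve $\psi$, which proves the active case.

For (iii), let $t=1/(1-q)\le2$. Convexity of $u\mapsto u^t$ gives $h_q\ge(2A)^{1-t}g^t\ge2^{1-t}g^t$. By (4),

$$
1-h_q(y)\le-\log h_q(y)\le2q+a(y-\xi)^2=2q+(x+\sqrt q\,Z)^2,
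$$

and (iii) follows. ∎

An active observation thus contributes its usual Pólya-Gamma weight and a pseudo-observation $y$ of precision $a/q$. The factor $1/q$ plays the role of $N/m$ in [6]. Adding a baseline rate $q$ to stabilize the update is similar to the offsets used in [19, 20].

### 3.2 The sampler

Fix any *anchor* $\hat\beta\in\mathbf R^p$. Put $\xi_i=w_i'\hat\beta$, $a_i=a(\xi_i)$ and $H=H(\hat\beta)$, and define

$$
\ell_i=a_iw_i'H^{-1}w_i,\qquad x_i(\beta)=\sqrt{a_i}\,w_i'(\beta-\hat\beta),\qquad\rho(\beta)=\max_i|x_i(\beta)|.
$$

The leverages satisfy $0<\ell_i\le1$ and $\sum_i\ell_i\le p$. Let $K$ be the smallest nonnegative integer with $H\preceq2^KB^{-1}$.

It remains to choose $q$. By Lemma 3.1, the mean precision is controlled if $q_i$ is at least of order $x_i(\beta)^2$. However, letting $q_i$ depend on $\beta$ would break conjugacy. We let it depend instead on a noisy copy $Y$ of $\beta$, the Gaussian auxiliary variable of [9, 18]. One copy serves all $N$ observations. Because $H(\beta)$ can be much smaller than $H$ far from the anchor, we choose its noise level by a sequential test.

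One step of $\mathcal P_*$ from $\beta$ is as follows.

1. **Pilot.** For $k=K,K-1,\dots,1$, draw independent $Y_k\sim\mathrm{Normal}(\beta,2^kH^{-1})$, stopping as soon as $\rho(Y_k)\ge2^k$. Let $J$ be the level at which this happens, with $J=0$ if it never does. Then draw a fresh $Y\sim\mathrm{Normal}(\beta,2^JH^{-1})$. With sums over the levels drawn, set
$$
\tau=2^{-J}+\sum_k2^{-k},\qquad S=2^{-J}Y+\sum_k2^{-k}Y_k .
$$

2. **Minibatch.** Put $q_i=x_i(Y)^2+2^J\ell_i$, and treat the observations independently.
   - If $q_i\le1/2$, apply the thinned update with reference value $\xi_i$ and parameter $q_i$, and set $\lambda_i=a_i/q_i$.
   - If $q_i>1/2$, declare $i$ active, draw $\omega_i\sim\mathrm{PG}(1,\psi_i)$, and set $\lambda_i=y_i=0$.

3. **Gaussian update.** With $V$ the set of active observations, draw $\beta\sim\mathrm{Normal}(Q^{-1}r,Q^{-1})$, where
$$
Q=(1+\tau)H+\sum_{i\in V}(\omega_i+\lambda_i-a_i)w_iw_i',\qquad r=\eta+HS+\sum_{i\in V}\lambda_iy_iw_i .
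$$

Section 4 shows that these steps can be carried out without visiting every row. Let $\mathcal E_*$ be the Dirichlet form of $\mathcal P_*$. Let $\sigma^2(f)$ and $\sigma_*^2(f)$ be the asymptotic variances of time averages of $f$ under $\mathcal P$ and $\mathcal P_*$.

**Theorem 3.1 (Exactness and efficiency).** *For every $W,z,b,B$ and every anchor, $\mathcal P_*$ is reversible with respect to $\mu$, and*

$$
\mathcal E_*(f)\ge\mathcal E(f)/59\qquad\text{for all }f\in L^2(\mu).
$$

*In particular, its relaxation time is at most $59T$. If $\beta_0\sim\mu$ and $\beta_k$ evolves according to $\mathcal P_*$, then*

$$
\mathbf E\Big(\mu f-\frac1n\sum_{k=0}^{n-1}f(\beta_k)\Big)^2\le\frac{\sigma_*^2(f)}n\le\frac{117\,\sigma^2(f)}n . \tag{5}
$$

The proof is in Appendix A. Unlike the corresponding bound for approximate kernels in [6], (5) has no bias term.

## 4 Computation

### 4.1 Cost of a step

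We count arithmetic operations, evaluations of elementary functions, memory accesses, and univariate uniform, normal and Pólya-Gamma draws. Define

$$
D(\beta)^2=(\beta-\hat\beta)'H(\beta-\hat\beta),\qquad\ell_*=\max_i\ell_i\le1,\qquad\zeta=\sqrt{\ell_*}\,\log^2(2p),
$$

and

$$
m(\beta)=D(\beta)^2+p\,\{1+\rho(\beta)+\zeta\}.
$$

Let $\bar\beta$ and $\Sigma$ be the posterior mean and covariance. We measure the quality of the anchor by $d^2=(\hat\beta-\bar\beta)'\Sigma^{-1}(\hat\beta-\bar\beta)$.

**Theorem 4.1 (Minibatch size and cost).** *For every $W,z,b,B$ and every anchor, the following hold.*

*(i) From any state $\beta$, $\mathbf E|V|\le C\,m(\beta)$.*

*(ii) After $O(Np^2+p^3+N\log N)$ operations of preprocessing, a step from $\beta$ can be simulated exactly with $O(p^2m(\beta)+pK)$ expected operations.*

*(iii) The posterior average $\bar m=\mathbf E_\mu m(\beta)$ satisfies*

$$
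\bar m\le C\,T(p+d^2)\,\{1+T(\ell_*d^2+\zeta)\}.
$$

*(iv) If the anchor is the posterior mode, then $d^2\le p(p+2)$.*

The proof is in Appendix B. Since $2^K\le2+\frac12\sum_iw_i'Bw_i$, the term $pK$ is logarithmic in $N$ for bounded covariates and a fixed prior. Apart from this term, a step of $\mathcal P_*$ costs on average at most a constant times a step of the sampler in [6] with minibatch size $\bar m$.

**Remark 4.1.** With the anchor at the posterior mean, every data set has

$$
\bar m\le CpT^2\log^2(2p),
$$

and $\bar m\le CpT$ once $T\zeta\le1$. The same bounds hold whenever $d\le1$. The mode can be computed by convex optimization, and by (iv) it already gives a bound depending only on $p$ and $T$. It can then be improved using the sampler itself: by Theorem 3.1, the average of $n$ stationary draws has $\mathbf E\,d^2\le118Tp/n$. The algorithm never needs to know $T$ or $d$.

### 4.2 Example: well-conditioned posteriors

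General bounds on the mixing of $\mathcal P$ are given in [10]. The following local condition makes $T$ bounded independently of both $N$ and $p$.

**Proposition 4.2.** *Let $\beta^\circ$ be the mode and $0<\gamma\le1$. Suppose that $\nabla^2U\succeq\gamma H(0)$ on the ellipsoid*

$$
\mathcal K=\{\beta:(\beta-\beta^\circ)'H(0)(\beta-\beta^\circ)\le2p/\gamma\}.
$$

*Then $T\le C/\gamma$.*

*Proof.* By convexity, $(\beta-\beta^\circ)'\nabla U$ is nonnegative everywhere and at least $2p$ outside $\mathcal K$. Integration by parts shows that its mean is $p$. Hence $\mu(\mathcal K)\ge1/2$.

Work in the norm defined by $H(0)$. By the Brascamp–Lieb inequality [2], $\mu(\cdot\mid\mathcal K)$ has Poincaré constant at most $1/\gamma$. By Milman [15, Section 5], two log-concave probability measures within total variation distance $1/2$ have Poincaré constants that agree up to a universal factor. So $\mu$ has Poincaré constant at most $C/\gamma$.

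Apply Lemma 2.1 with $\theta=\omega$ and $G=H(0)$. In the notation of the proof of Theorem 2.3, this gives $\operatorname{Var}F\le(C/\gamma)e_2$. Since $\operatorname{Var}(f-F)\le e_1$, the last line of that proof gives $\operatorname{Var}f\le(1+C/\gamma)\mathcal E(f)$. ∎

For instance, suppose that $|w_i'\beta^\circ|\le R$ for all $i$, and put $\gamma=\operatorname{sech}^2((R+1)/2)$. If $\max_iw_i'H(0)^{-1}w_i\le\gamma/(2p)$, then $|\psi_i|\le R+1$ on $\mathcal K$ and the hypothesis holds.

When $1/\gamma$, $d$ and $\zeta$ are bounded, $\mathcal P_*$ has bounded relaxation time and a mean minibatch size of $O(p)$. A step costs $O(p^3+pK)$, against $O(Np^2)$ for (2).

### 4.3 Comparison with the rescaled minibatch

Let $\mathcal P_m$ be the kernel of [6, Section 4.1] with fixed minibatch size $m$.

**Proposition 4.3.** *Take $p=1$, $w_i=1$ and $b=0$. Suppose that $\bar\kappa=N^{-1}\sum_i\kappa_i$ stays bounded away from zero as $N\to\infty$. If $1\le m=o(N)$, then for every fixed $\beta$,*

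$$
\|\mathcal P(\beta,\cdot)-\mathcal P_m(\beta,\cdot)\|_{TV}\to1.
$$

*Proof.* Under $\mathcal P_m$, the next state is $\bar\kappa/u_m+Z/\sqrt{Nu_m}$. Here $Z$ is standard normal, $u_m=\bar\omega_m+(NB)^{-1}$, and $\bar\omega_m$ is the average of $m$ independent $\mathrm{PG}(1,\beta)$ variables. The kernel $\mathcal P$ is the case $m=N$.

Let $I$ be the interval with center $\bar\kappa/a(\beta)$ and radius $\delta=(mN)^{-1/4}$. Since $\delta\sqrt N\to\infty$, we have $\mathcal P(\beta,I)\to1$.

By Jensen's inequality and (3), $\mathbf E\,u_m^{-1}$ is bounded, so $Z/\sqrt{Nu_m}=o_P(\delta)$. Outside an event of vanishing probability, landing in $I$ under $\mathcal P_m$ thus requires

$$
|\bar\omega_m-a(\beta)|=O(\delta)=o(m^{-1/2}).
$$

The probability of this tends to zero. Along subsequences with $m\to\infty$ this follows from the central limit theorem, and along subsequences with constant $m$ from the absence of atoms. ∎

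The discussion following Theorem 4.1 of [6] suggests that $m=N^\gamma$ with $\gamma<1$ gives an accurate kernel. The discrepancy comes from Part (c) of the proof there, which bounds $\|W'\kappa\|^2$ by $Np$. In the example above this quantity has order $N^2$.

## 5 Discussion

Minibatching in the Pólya-Gamma sampler does not require bias. Once the minibatch is chosen relative to an anchor, and the active observations carry pseudo-observations, the posterior is preserved exactly and every asymptotic variance grows by at most a constant factor. Constructions of this kind give a natural baseline against which to judge the speedup of an approximate kernel.

The results have limits. The guarantees are relative to $\mathcal P$, so they offer little when $T$ is large, as it is for highly imbalanced data [8]. They hold in $L^2(\mu)$, and we do not claim a Doeblin condition for $\mathcal P_*$. Selecting the minibatch involves reading $O(p\,m(\beta))$ rows, although only $O(m(\beta))$ enter the update. Finally, we have not optimized the constants or measured practical performance.

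## Appendix A. Proof of Theorem 3.1

Let $\theta$ consist of the pilot draws, the set $V$, and the variables kept for $i\in V$. We verify Assumptions 2.1 and 2.2 with $M=29$ and then apply Theorem 2.3. Throughout, $x_i=x_i(\beta)$ and $\rho=\rho(\beta)$.

### Part (a): Conjugacy

The stopping rule depends only on the pilot draws. Their likelihood is therefore a product of normal densities, proportional as a function of $\beta$ to $\exp(S'H\beta-\tau\beta'H\beta/2)$.

The $q_i$ are functions of the pilot draws. When $q_i\le1/2$, Lemma 3.1(ii) replaces the factor $\operatorname{sech}(\psi_i/2)$ in (1) by a Gaussian function. When $q_i>1/2$, that factor becomes $e^{-\omega_i\psi_i^2/2}$. Multiplying these terms shows that $\beta\mid\theta\sim\mathrm{Normal}(Q^{-1}r,Q^{-1})$, with

$$
Q=B^{-1}+\tau H+\sum_ic_iw_iw_i',\qquad c_i=\begin{cases}a_i,&i\notin V,\\ \omega_i+\lambda_i,&i\in V.\end{cases} \tag{6}
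$$

This is the matrix in step 3. Hence $\mathcal P_*=\mathcal P_\theta$, which is reversible with respect to $\mu$.

### Part (b): Comparison of $H$ and $H(\beta)$

For $u>0$, the derivative of $u\coth u$ is $(\sinh u\cosh u-u)/\sinh^2u$. It lies in $[0,1]$, because $e^{-u}\sinh u\le u\le\sinh u\cosh u$. Thus $1/a(\psi)=2\psi\coth(\psi/2)$ is $2$-Lipschitz. Since $2\sqrt{a_i}\le1$, we obtain

$$
a_i\le(1+|x_i|)\,a(\psi_i),\qquad H\preceq(1+\rho)H(\beta). \tag{7}
$$

### Part (c): Precision contributed by the observations

Write $x_i(Y)=x_i+(2^J\ell_i)^{1/2}Z_i$. Because $Y$ is drawn afresh, $Z_i$ is standard normal given $\beta$ and $J$. Put $s_i=(1+Z_i^2)/2$. By Cauchy–Schwarz,

$$
x_i^2=\big(x_i(Y)-(2^J\ell_i)^{1/2}Z_i\big)^2\le2q_is_i .
$$

If $q_i\le1/2$, then $|x_i|\le\sqrt{s_i}\le(1+s_i)/2$. Lemma 3.1(i) and (7) give

$$
\begin{aligned}
\mathbf E[c_i\mid\beta,\text{pilot}]&\le a_i+a(\psi_i)+\frac{a_i}{q_i}\Big(q_i+\frac{x_i^2}2\Big)\\
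&\le a(\psi_i)+(2+s_i)a_i\\
&\le a(\psi_i)\Big\{1+\frac{(2+s_i)(3+s_i)}2\Big\}.
\end{aligned}
$$

If $q_i>1/2$, the left side equals $a(\psi_i)$ and the final bound still holds. Since $\mathbf Es_i=1$ and $\mathbf Es_i^2=3/2$,

$$
\mathbf E[c_i\mid\beta]\le8\,a(\psi_i). \tag{8}
$$

### Part (d): Precision contributed by the pilot

For $0\le j<K$, the event $J=j$ implies $\rho(Y_{j+1})<2^{j+1}$. Suppose $2^j\le\rho/4$, and choose $i$ with $|x_i|=\rho$. On this event $x_i(Y_{j+1})$ differs from its mean by at least $\rho/2$. Its variance is at most $2^{j+1}$, so Chebyshev's inequality gives

$$
2^{-j}\,\mathbf P[J=j\mid\beta]\le8/\rho^2 .
$$

There are at most $\rho/4$ such levels, and every other level has $2^{-j}<4/\rho$. Therefore

$$
\mathbf E[2^{-J}\mid\beta]\le2^{-K}+\min(1,6/\rho)\le2^{-K}+\frac7{1+\rho}.
$$

We have $\tau\le3\cdot2^{-J}$. By (7) and the definition of $K$,

$$
\mathbf E[\tau\mid\beta]\,H\preceq3B^{-1}+21H(\beta). \tag{9}
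$$

### Part (e): Conclusion

Together, (6), (8) and (9) give $\mathbf E[Q\mid\beta]\preceq29H(\beta)$. Theorem 2.3 yields $\mathcal E\le59\,\mathcal E_*$. On mean-zero functions it follows that $(I-\mathcal P_*)^{-1}\preceq59(I-\mathcal P)^{-1}$.

For $\mu f=0$, we have

$$
\sigma^2(f)=2\langle f,(I-\mathcal P)^{-1}f\rangle-\|f\|^2\ge\|f\|^2,
$$

and likewise for $\mathcal P_*$. Hence $\sigma_*^2(f)\le59\sigma^2(f)+58\|f\|^2\le117\sigma^2(f)$. The first inequality in (5) holds because $\mathcal P_*$ is positive semidefinite, so all autocovariances are nonnegative. ∎

## Appendix B. Proof of Theorem 4.1

Write $D=D(\beta)$. We repeatedly use the inequalities

$$
x_i(y)^2\le\ell_iD(y)^2,\qquad\sum_ix_i(y)^2\le D(y)^2,\qquad y\in\mathbf R^p .
$$

We also need a maximal inequality that does not involve $N$.

**Lemma B.1.** *If $X_1,\dots,X_N$ are centered log-concave random variables with $\operatorname{Var}X_i\le v\ell_i$, then $\mathbf E\max_iX_i^2\le Cv\zeta$.*

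*Proof.* By Borell's lemma [1], a log-concave random variable satisfies $\|X\|_{2n}\le Cn\|X\|_2$ for $n\ge1$. Take $n=1+\lceil\log(2p)\rceil\ge2$. Then

$$
\mathbf E\max_iX_i^2\le\Big(\sum_i\mathbf EX_i^{2n}\Big)^{1/n}\le Cn^2v\,(p\,\ell_*^{n-1})^{1/n}\le Cv\zeta.\qquad∎
$$

### Part (a): Minibatch size

In this part and the next, expectations are conditional on $\beta$. Imagine that all the $Y_k$ are drawn, and put $\Gamma_k=2^{-k/2}\max_i|x_i(Y_k)-x_i|$. These variables share the law of a single variable $\Gamma$, and $\mathbf E\Gamma^2\le C\zeta$ by Lemma B.1.

If $J=j\ge1$, then

$$
2^j\le\rho+2^{j/2}\Gamma_j\le\rho+(2^j+\Gamma_j^2)/2 .
$$

So either $2^j\le4\rho$ or $2^j\le2\Gamma_j^2$. Consequently,

$$
\mathbf E\,2^J\le1+4\rho+\sum_{j\ge1}2^j\,\mathbf P[2^j\le2\Gamma^2]\le1+4\rho+4\mathbf E\Gamma^2\le C(1+\rho+\zeta). \tag{10}
$$

Let $\pi_i$ be the probability that $i\in V$, given the pilot draws. In both cases of step 2, $\pi_i\le2q_i+x_i^2/2$. By (10),

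$$
\mathbf E\sum_iq_i\le D^2+2p\,\mathbf E\,2^J\le Cm(\beta). \tag{11}
$$

This proves (i).

### Part (b): Implementation

In preprocessing, compute $\eta$ and $K$, and change coordinates so that $H=I$. Sort the rows by decreasing $\ell_i$, and build an alias table for drawing $i$ with probability proportional to $\ell_i$ in constant time. This takes the stated number of operations.

*Pilot.* Drawing $Y_k$ and computing $D(Y_k)$ costs $O(p)$. The test $\rho(Y_k)\ge2^k$ involves only rows with $\ell_iD(Y_k)^2\ge4^k$. These form an initial segment of the sorted list, of length at most $pD(Y_k)^2/4^k$. Since $\mathbf ED(Y_k)^2=D^2+2^kp$, all levels together read at most $p(D^2+p)$ rows in expectation, at cost $O(p)$ each.

*Selecting $V$.* We use Poisson thinning, as in [4, 17, 19]. Put

$$
\Lambda=2D(Y)^2+2^{J+1}+D^2/2 .
$$

Then $\pi_i\le\Lambda\ell_i$, and (10) gives $\mathbf E\Lambda\le Cm(\beta)$. By Lemma 3.1(i), any one $\pi_i$ can be computed in $O(p)$ operations.

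At most $2p\Lambda$ rows have $\Lambda\ell_i>1/2$, and we flip their coins directly. For the other rows, draw a $\mathrm{Poisson}(2\Lambda\sum_i\ell_i)$ number of indices from the alias table. Each such row appears at least once with probability $1-e^{-2\Lambda\ell_i}\ge\Lambda\ell_i\ge\pi_i$, independently across rows. If it appears, put it in $V$ with probability $\pi_i/(1-e^{-2\Lambda\ell_i})$. This produces $V$ with the correct law and reads at most $4p\,\mathbf E\Lambda$ rows in expectation.

*Latent variables.* For $i\in V$ with $q_i\le1/2$, we need $y_i$ conditional on being active. Use rejection sampling with the envelope in Lemma 3.1(iii). The proposal for $Z$ is a mixture of a standard normal and a randomly signed $\chi_3$ variable, and the mean number of trials is $(4q_i+2x_i^2)/\pi_i$. Row $i$ is active with probability $\pi_i$, so by (11) the expected total number of trials is at most $Cm(\beta)$. The $\omega_i$ require $|V|$ further draws.

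*Gaussian update.* Forming and factoring $Q$ costs $O(p^2|V|+p^3)$. Adding these costs and using $p\le m(\beta)$ proves (ii).

### Part (c): Averaging over the posterior

Put $\bar\rho=\mathbf E_\mu\rho(\beta)<\infty$ and $v=2T(1+\bar\rho)$. Apply the definition of $T$ and Lemma 2.2 to linear functions, and then use (7). This gives

$$
\Sigma\preceq2T\,\mathbf E_\mu[H(\beta)^{-1}]\preceq vH^{-1}.
$$

It follows that

$$
D(\bar\beta)^2\le vd^2,\qquad\mathbf E_\mu D(\beta)^2\le v(p+d^2),\qquad\operatorname{Var}_\mu x_i(\beta)\le v\ell_i .
$$

Each $x_i(\beta)$ is log-concave under $\mu$, so Lemma B.1 yields

$$
\bar\rho\le\sqrt{v\ell_*}\,d+C\sqrt{v\zeta}\le\tfrac12(1+\bar\rho)+CT(\ell_*d^2+\zeta).
$$

Thus $1+\bar\rho\le2+CT(\ell_*d^2+\zeta)$. Substituting this into $\bar m\le v(p+d^2)+p(1+\bar\rho+\zeta)$ proves (iii).

### Part (d): The mode as anchor

This is a standard consequence of unimodality, and we include the argument. Let $\hat\beta$ be the mode, fix $u$, and put $X=u'(\beta-\hat\beta)$. For every real $t$, convexity and integration by parts give

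$$
0\le\mathbf E_\mu\big[(X-t)^2(\beta-\hat\beta)'\nabla U\big]=(p+2)\mathbf EX^2-2(p+1)t\,\mathbf EX+pt^2 .
$$

The discriminant is therefore nonpositive, which is the inequality $(\mathbf EX)^2\le p(p+2)\operatorname{Var}X$. The supremum of $(\mathbf EX)^2/\operatorname{Var}X$ over $u\ne0$ is $d^2$, and this proves (iv). ∎
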